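# Binary Subspace Chirps Achieve the Capacity of Unsourced Multiple Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary Chirps (BCs) and Binary Subspace Chirps (BSSCs) are deterministic codebooks in $N=2^m$ dimensions, used for compressed sensing and unsourced random access. We determine how many users they support. On the Gaussian multiple access channel, at every fixed signal-to-noise ratio, both codebooks attain vanishing per-user error at every sum rate below Shannon capacity. The number of users is thus asymptotically $2N\log_2(1+\mathrm{SNR})/m^2$, and no outer code, dither, slotting, or power control is needed. For unknown independent gains with a finite fourth moment, including Rayleigh fading, we show that chirps asymptotically maximize the mutual information among unit norm codebooks of their size. We also compute their exact limiting error probability away from phase transitions. The proof shows that, against the interference of the other users, a chirp conveys as much information as a Gaussian input until its message is exhausted. On-off patterns are the tool that extends this to arbitrary energies. The results concern optimal decoding.

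## 1 Introduction

In unsourced multiple access [1], $L$ users choose codewords from a common codebook. The receiver must list the chosen codewords after observing their noisy sum. The limits of this problem are understood through random coding. Gaussian ensembles reach the Shannon sum capacity [2], exhibit an all-or-nothing transition in sparse regression [3], and give achievability bounds under fading [4]. Such codebooks have no short description.

The Binary Chirps of Howard, Calderbank, and Searle [5] are a standard deterministic alternative. Pllaha, Tirkkonen, and Calderbank [6] study the larger codebook of Binary Subspace Chirps and identify it with the set of stabilizer states. They compare both codebooks with random ones in multi-user simulations. The number of users handled by chirp decoders scales poorly with the length [6, 7]. This leaves a basic question open: does the algebraic structure itself cost anything?

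We show that it does not. Let $\mathcal V$ be either codebook, put $B=\ln|\mathcal V|$, and consider

$$s=\sqrt{2B}\sum_{\ell=1}^L h_\ell w_\ell+z,\qquad \frac{LB}{N}\to K\in(0,\infty).\tag{1}$$

The $w_\ell$ are uniform on $\mathcal V$, and the real and imaginary coordinates of $z$ are standard Gaussian. The gains $h_\ell$ are copies of a fixed complex variable $h$ with $\mathbb E|h|^4<\infty$, and the receiver knows only their law. All these variables are independent. Thus $K$ is the sum rate in nats per channel use, and $\mathrm{SNR}=K\,\mathbb E|h|^2$. Constant $h$ gives the Gaussian channel of [1, 7], and complex Gaussian $h$ gives the fading model of [6].

Let $Q$ be the quantile function of $|h|^2$, and define

$$\nu(\alpha)=K\int_0^\alpha Q,\qquad \Psi(\alpha)=K(1-\alpha)+\ln\big(1+\nu(\alpha)\big),\qquad 0\le\alpha\le1.\tag{2}$$

We prove that the mutual information per channel use tends to $\min\Psi$, which no unit norm codebook of the same size can exceed (Theorem 2). When the minimizer of $\Psi$ is unique, it equals the limiting per-user error probability (Theorem 3). For constant $|h|$, the error tends to zero if $K<\ln(1+\mathrm{SNR})$ and to one if $K>\ln(1+\mathrm{SNR})$ (Corollary 1).

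To our knowledge, these are the first explicit common codebooks shown to achieve capacity with so many users. Earlier guarantees for chirps and other incoherent frames on random supports [8, 9] reach at best the order $N/B$, without the sharp constant. Deterministic frames were observed to share the phase transitions of Gaussian matrices in [10]. The universality theorems of [11] concern convex estimators, with the number of columns proportional to $N$. The capacity theorems for Reed-Muller codes [12, 13, 14] concern a single codeword in memoryless noise. Here the noise seen by a user consists of about $KN/B$ other chirps. These are far fewer than the dimension, and for constant gains their sum lies in a lattice.

The proof has three parts. First we follow the log-likelihood of a chirp as its amplitude grows from zero. Its curvature equals the normalized Fisher information of the interference until the chirp becomes nearly decodable. Next we treat larger amplitudes. A suitable on-off pattern lets us remove a prescribed share of a user's energy by erasing a tiny share of the dimensions, which barely changes the interference. Finally we remove the users one at a time, either decoding each or replacing it by Gaussian noise.

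Several ingredients are borrowed. These are the relation between information and estimation [15], decorrelation by revealing a few variables [16], and the Lindeberg replacement used for random matrices in [17]. The use of small erasures is inspired by [12, 13]. The rule of decoding the strongest users and treating the rest as noise is due to Bettesh and Shamai; see [4].

Section 2 collects the preliminaries. Section 3 studies a chirp of growing amplitude, and Section 4 uses on-off patterns to prove the single-user theorem. Section 5 contains the multi-user results, and Section 6 lists open problems.

### 1.1 Conventions

We regard $\mathbb C^N$ as $\mathbb R^{2N}$, with inner product $x\cdot y=\mathrm{Re}\,x^\dagger y$. Gradients, Hessians, and standard Gaussian vectors refer to this real structure. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. Entropy $H$, discrete or differential, and mutual information $I$ are in nats. Limits are taken as $m\to\infty$. Since $B\sim(\ln 2)m^2/2$, every power of $B$ is $N^{o(1)}$ and every power of $N$ is $e^{o(B)}$.

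## 2 Preliminaries

### 2.1 Chirps and the Clifford Group

A BC is a vector
$$w(x)=N^{-1/2}\,i^{\,x^{\mathsf T}Sx+2b^{\mathsf T}x},\qquad x\in\mathbb F_2^m,$$
where $S$ is binary symmetric, $b$ is binary, and the exponent is computed modulo 4. A BSSC of rank $r$ is, up to a sign, a BC in $2^r$ dimensions placed on a coset of an $r$-dimensional subspace of $\mathbb F_2^m$. This coset is its *on-off pattern*.

The following facts are in [6, Section 4]. There are $2^{m(m+3)/2}$ BCs and fewer than $2.39$ times as many BSSCs. The BSSCs contain one representative of each stabilizer state, and distinct BSSCs satisfy $|w^\dagger w'|^2\le 1/2$. Both codebooks are disjoint unions of orthonormal bases, so a uniform codeword satisfies

$$\mathbb E\,ww^\dagger=\mathrm{Id}/N,\qquad \|\mathbb E w\|^2\le 1/N.\tag{3}$$

By the Clifford group we mean the finite group generated by the Hadamard, phase, and CNOT gates. The orbit $\mathcal O$ of the basis vector $e_0$ consists of the BSSCs multiplied by eighth roots of unity. Hence $\mathcal V\subset\mathcal O$ and $|\mathcal O|\le20|\mathcal V|$.

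Conjugation by the Clifford group is transitive, up to sign, on the $N^2-1$ nonidentity Hermitian Pauli matrices. For such a matrix $E$ and a uniform Clifford matrix $G$, Parseval's identity in the Pauli basis gives

$$\mathbb E\,(x^\dagger GEG^\dagger x)^2=\|x\|^4/(N+1).\tag{4}$$

Put $\mu=B^{-10}$, and call two BSSCs *neighbors* if $|w^\dagger w'|^2>\mu$. The neighbors of $e_0$ have rank $O(\log m)$, and there are at most $2^{m+mr+r(r+1)/2}$ BSSCs of rank $r$. By transitivity,

$$\text{every BSSC in at most }N\text{ dimensions has }e^{o(B)}\text{ neighbors.}\tag{5}$$

**Lemma 1.** *Let $c$ be a uniform BC in $\mathbb C^n$, viewed in $\mathbb R^d$ with $d=2n$, and put $\Phi(c)=cc^{\mathsf T}-\mathrm{Id}/d$. Every real symmetric matrix $A$ satisfies $\mathbb E\langle\Phi(c),A\rangle^2\le 8\|A\|^2/d^2$.*

*Proof.* We claim that $\mathbb E\,c(x)c(y)\overline{c(x')c(y')}$ vanishes unless $\{x,y\}=\{x',y'\}$. Averaging over $S_{ii}+2b_i$ forces $x+y=x'+y'$ over the integers. On the coordinates where $x$ and $y$ differ we have $x_ix_j+y_iy_j\equiv1+x_i+x_j \pmod 2$. Averaging over $S_{ij}$ therefore forces $x+x'$ to be constant modulo 2 on those coordinates. This proves the claim.

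In complex notation, write $c\cdot Ac=c^\dagger A_1c+\mathrm{Re}(c^{\mathsf T}A_2c)$ with $A_1$ Hermitian and $A_2$ complex symmetric. Then $\operatorname{tr}A=2\operatorname{tr}A_1$ and $\|A\|^2=2\|A_1\|^2+2\|A_2\|^2$. The claim gives
$$\mathbb E|c^\dagger A_1c-\operatorname{tr}A_1/n|^2\le\|A_1\|^2/n^2,\qquad \mathbb E|c^{\mathsf T}A_2c|^2\le2\|A_2\|^2/n^2,$$
and the lemma follows. ∎

### 2.2 Fisher Information

Let $X=U+\sqrt v\,z$, where $z$ is standard Gaussian and $U$ is independent of $z$ with finite second moment. Denote the density of $X$ by $p$. We write $\rho_X=-\nabla\ln p$ for the score, $\Lambda_X=\nabla\rho_X$ for the Hessian, and $J(X)=\mathbb E\|\rho_X\|^2$ for the Fisher information. The score and Hessian are evaluated at $X$ unless an argument is shown. Differentiating the Gaussian convolution gives

$$\rho_X=\frac{\mathbb E[z\mid X]}{\sqrt v},\qquad \Lambda_X=\frac{\mathrm{Id}-\mathbb E[zz^{\mathsf T}\mid X]}{v}+\rho_X\rho_X^{\mathsf T}\preceq\frac{\mathrm{Id}}{v}.\tag{6}$$

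Integration by parts shows that $\mathbb E\,\rho_X\cdot X$ is the real dimension. We also use de Bruijn's identity and its derivative [15, 18]:

$$\frac{d}{dv}H(X)=\frac{J(X)}2,\qquad \frac{d}{dv}J(X)=-\mathbb E\|\Lambda_X\|^2.\tag{7}$$

In particular $H(X)$ is concave in $v$.

Suppose $Y$ is obtained from $X$ by adding an independent vector, or by an orthogonal projection. In the second case densities are taken on the range. By (6), $\rho_Y$ is the conditional expectation of the (projected) score $\rho_X$ given $Y$. Therefore

$$\mathbb E\|\rho_X-\rho_Y\|^2=J(X)-J(Y).\tag{8}$$

### 2.3 Tests and Change of Measure

Let $w$ be uniform on a finite set $\mathcal W$, and let $y$ be an observation of it. The information density is $\imath(w;y)=\ln(|\mathcal W|\Pr[w\mid y])$. A *$(\lambda,\varepsilon)$-test* is a function $\tau$ with values in $[0,1]$ such that
$$\frac1{|\mathcal W|}\sum_{w'\in\mathcal W}\tau(w',y)\le e^{-\lambda}\ \text{ for every }y,\qquad \mathbb E\,\tau(w,y)\ge1-\varepsilon .$$
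The first condition gives $\mathbb E[\tau\,1\{\imath<\lambda-t\}]\le e^{-t}$. Hence

$$\Pr[\imath(w;y)<\lambda-t]\le\varepsilon+e^{-t}.\tag{9}$$

Taking $\tau=1$ shows that $\Pr[\imath<-t]\le e^{-t}$ always holds.

**Lemma 2.** *If the relative entropy $D(\mathbb P\|\mathbb Q)$ is at most $\delta$ and $f$ is bounded, then*
$$|\mathbb E_{\mathbb Q}f-\mathbb E_{\mathbb P}f|\le\delta\|f\|_\infty+2\sqrt{\delta\,\mathbb E_{\mathbb P}f^2}.$$

*Proof.* For the densities, write $q-p=(\sqrt q-\sqrt p)^2+2\sqrt p(\sqrt q-\sqrt p)$. Then use Cauchy-Schwarz and $\int(\sqrt q-\sqrt p)^2\le D(\mathbb P\|\mathbb Q)$. ∎

In our applications, $\mathbb P$ is the joint law of two users and an observation. Under $\mathbb Q$ the two users are redrawn independently from their posterior marginals. The relative entropy is then their conditional mutual information.

## 3 Chirps of Growing Amplitude

In this section we add a BC of amplitude $R$ to arbitrary interference with a Gaussian component. If the squared score is about $\kappa$ per real dimension, a Gaussian input of the same energy conveys about $\kappa R^2/2$ nats. We show that the chirp does as well, as long as this quantity is below $B$.

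Fix $A,A'\ge1$ and $\eta\in(0,1)$. Let $X_v=U+\sqrt v\,z$ be as in Section 2.2, in a complex subspace of $\mathbb C^N$. Suppose this subspace contains an isometric copy of $\mathbb C^n$, where $n\ge N/A'$ is a power of two. Let $P$ be the projection onto the copy, and let $c$ be a uniform BC in it, independent of $X_v$.

**Proposition 1.** *The following holds for all $v\ge1$ outside a set of Lebesgue measure $o(1)$. If $0\le\kappa\le1$, $0\le R\le A\sqrt B$, and $\kappa R^2/2\le(1-\eta)B$, then the channel $c\mapsto X_v+Rc$ has a $(\lambda,\varepsilon)$-test with*
$$\lambda=\frac{\kappa R^2}2-\eta B,\qquad \varepsilon=\frac{64A^2}{\eta}\,\Delta+o(1),\qquad \Delta=\mathbb E\left|\frac{\|P\rho_{X_v}\|^2}{2n}-\kappa\right|.$$
*The $o(1)$ terms depend only on $A,A',\eta$.*

*Proof.* Put $d=2n$ and $R_0=2A\sqrt B$. Let $c_1,c_2,\dots$ be copies of $c$, and let $a_1,a_2,\dots$ be uniform on $[-R_0,R_0]$, all independent of each other and of $X_v$. We add $T$ auxiliary users and consider
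$$Y=X_v+\sum_{k=1}^Ta_kc_k .$$

*Step 1: choice of $v$ and $T$.* Let $T_0=\lceil N/B^2\rceil$ and average over $T_0<T\le2T_0$. Each auxiliary user increases the entropy by at most $R_0^2/2$. So (7) gives
$$\int_1^\infty\big(J(X_v)-J(Y)\big)\,dv\le 2T_0R_0^2=O(N/B),\qquad \int_1^\infty\mathbb E\|\Lambda_Y\|^2dv\le2N.$$
For fixed $v$, write $H_T=H(Y)$. Independence gives
$$I(a_1,c_1;a_2,c_2\mid Y)=(H_{T-1}-H_{T-2})-(H_T-H_{T-1}),$$
and the sum over $T$ telescopes to at most $R_0^2/2$. Apply Markov's inequality first in $v$ and then in $T$. For every $v$ outside a set of measure $O(B^{-1/2})$ we obtain a value of $T$ with

$$J(X_v)-J(Y)\le\frac{4N}{\sqrt B},\qquad \mathbb E\|\Lambda_Y\|^2\le4N\sqrt B,\qquad I(c_1;c_2\mid Y)=O(B^3/N).\tag{10}$$

Fix such $v$ and $T$.

*Step 2: a diffuse posterior is isotropic.* Let $\pi_y$ be the law of $c_1$ given $Y=y$. Call a pair $(c,y)$ *light* if the neighbors of $c$ have total $\pi_y$-mass at most $N^{-2}$. Let $\psi(c,y)\in[-1,1]$ vanish on all other pairs, and put $M(Y)=\mathbb E[\psi(c_1,Y)\Phi(c_1)\mid Y]$. We claim that

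$$\mathbb E\|M(Y)\|^2=O(B^{-4}/N).\tag{11}$$

Let $g(c,c')=\langle\Phi(c),\Phi(c')\rangle=(c\cdot c')^2-1/d$. Then $|g|\le1$, and $|g|\le\mu$ on non-neighbors. Take $\mathbb P$ and $\mathbb Q$ as described after Lemma 2. The left side of (11) equals $\mathbb E_{\mathbb Q}f$, where
$$f=\psi(c_1,Y)\,\psi(c_2,Y)\,g(c_1,c_2).$$

We first bound $\mathbb E_{\mathbb P}f$. Let $\Gamma$ be the $T\times T$ matrix with zero diagonal and off-diagonal entries $g(c_k,c_{k'})$. By exchangeability, $|\mathbb E_{\mathbb P}f|\le\mathbb E\|\Gamma\|_{\rm op}/(T-1)$.

By Lemma 1, the positive operator $\Sigma=\mathbb E\,\Phi(c)\otimes\Phi(c)$ has operator norm at most $8/d^2$. Its trace is at most 1. In particular $\mathbb E_{c'}\,g(c,c')^2\le8/d^2$ for every $c$. With (5), this gives $\mathbb Eg^4\le8\mu^2/d^2+e^{-B/2}$.

Expand $\operatorname{tr}\Gamma^4$ into closed walks on four, three, and two distinct indices. A walk of the first kind has expectation $\operatorname{tr}\Sigma^4$. Thus
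$$\mathbb E\operatorname{tr}\Gamma^4\le T^4\Big(\frac8{d^2}\Big)^3+2T^3\Big(\frac8{d^2}\Big)^2+T^2\,\mathbb Eg^4=O(B^{-24}).$$
It follows that $|\mathbb E_{\mathbb P}f|=O(B^{-6}/T)=O(B^{-4}/N)$.

Neighboring pairs contribute at most $e^{-B/2}$ to $\mathbb E_{\mathbb P}|f|$ by (5). They contribute at most $N^{-2}$ to $\mathbb E_{\mathbb Q}|f|$ by lightness. For the rest of $f$, Lemma 2 and (10) bound the difference of the two expectations by $O(\mu B^3/N+B^{3/2}N^{-3/2})$. This proves (11).

*Step 3: the curvature.* Let $\Lambda$ be the restriction of the quadratic form $\Lambda_Y$ to $\mathbb C^n$. On light pairs choose $\psi$ to be the sign of $\langle\Phi(c),\Lambda\rangle$. By (10), (11), and Cauchy-Schwarz,
$$\mathbb E\big[\,|c_1\cdot\Lambda c_1-\operatorname{tr}\Lambda/d|\;1_{\rm light}\big]=\mathbb E\langle M(Y),\Lambda\rangle=o(1).$$
The variable $\|Pz\|^2/d$ concentrates at 1. By (6), $\operatorname{tr}\Lambda/d$ therefore differs from $\|P\rho_Y\|^2/d$ by $o(1)$ in $L^1$. By (8) and (10), replacing $\rho_Y$ with $\rho_{X_v}$ costs another $o(1)$. Hence

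$$\mathbb E\big[\,|c_1\cdot\Lambda c_1-\kappa|\;1_{\rm light}\big]\le\Delta+o(1).\tag{12}$$

*Step 4: integration along a ray.* Put $Y^-=Y-a_1c_1$. Let $p$ and $q$ be the densities of $Y^-$ and $Y$, and define
$$\varphi(a)=\ln p(Y^-)-\ln q(Y^-+ac_1).$$
Then $\varphi''(a_1)=c_1\cdot\Lambda c_1$. By Bayes' rule, the $\pi_Y$-mass of the neighbors of $c_1$ is $e^{\varphi(a_1)}Z$, where
$$Z=\mathbb E_{a',c'}\left[1\{c'\text{ is a neighbor of }c_1\}\,\frac{p(Y^-+a_1c_1-a'c')}{p(Y^-)}\right]$$
and $(a',c')$ is an independent copy of $(a_1,c_1)$. The ratio has mean one over $Y^-$, so $\mathbb EZ\le e^{-B+o(B)}$ by (5).

Consider the event that $\varphi(a_1)\le(1-\eta/2)B$ and $(c_1,Y)$ is not light. By Markov's inequality it has probability at most $e^{-\eta B/3}$. By (10) and Cauchy-Schwarz it contributes $o(1)$ to $\mathbb E|\varphi''(a_1)-\kappa|$. Since $a_1$ is uniform and independent of the function $\varphi$, (12) gives

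$$\mathbb E\int_0^{R_0}|\varphi''(a)-\kappa|\;1\{\varphi(a)\le(1-\eta/2)B\}\,da\le2R_0\big(\Delta+o(1)\big).\tag{13}$$

We next bound the initial values. The Hessian of $-\ln p$ is at most $\mathrm{Id}$, so Jensen's inequality gives $\frac12\int_{-1}^1p(x+ac)\,da\ge e^{-1/2}p(x)$. Consequently

$$\mathbb E_c\,p(y-ac)\le2R_0\,q(y)\qquad\text{for all }y\text{ and }|a|\le R_0-1.\tag{14}$$

In particular $p\le2R_0q$, so $\varphi(0)\le\ln(2R_0)$. Also $\mathbb Ee^{-\varphi(0)}=1$. As $c_1$ is independent of $Y^-$, (3) gives
$$\mathbb E\varphi'(0)^2\le\frac{\mathbb E\|\rho_Y(Y^-)\|^2}{n}\le\frac{2R_0J(Y)}{n}=O(\sqrt B).$$
Thus $|\varphi(0)|+R_0|\varphi'(0)|\le\eta B/8$ with probability $1-o(1)$. By Markov's inequality, with probability at least $1-\varepsilon$ this holds and the integral in (13) is also at most $\eta B/(8R_0)$.

On this event, Taylor's formula gives $|\varphi(a)-\kappa a^2/2|\le\eta B/4$ until $\varphi$ first reaches $(1-\eta/2)B$. Since $\kappa R^2/2\le(1-\eta)B$, that level is not reached on $[0,R]$. Therefore $\varphi(R)\ge\lambda':=\kappa R^2/2-\eta B/4$.

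The test is as follows. Add $T-1$ simulated auxiliary users to the observation and call the result $y$. Accept a candidate $c$ if $p(y-Rc)\ge e^{\lambda'}q(y)$, and let $\tau$ be the acceptance probability. The true chirp is accepted with probability at least $1-\varepsilon$. By (14), the accepted fraction of all chirps is at most $2R_0e^{-\lambda'}\le e^{-\lambda}$. ∎

## 4 On-Off Patterns and Single-User Information

We now remove the restriction on the amplitude. This needs an argument, because in non-Gaussian additive noise more energy can mean less information. For instance, a signal may become a period of the interference.

Call $U=\sqrt{2B}\sum_{\ell\le L}h_\ell w_\ell$ *$A$-admissible* if all the variables are independent, the $w_\ell$ are uniform on $\mathcal V$, and
$$L+\sum_\ell\mathbb E|h_\ell|^4\le AN/B.$$
The gains need not be identically distributed. By (3), $\mathbb E\|U\|^2\le3AN$ for large $m$. Throughout this section $A\ge1$ is fixed, $U$ is $A$-admissible, and
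$$X_v=U+\sqrt v\,z,\qquad j(v)=J(X_v)/(2N).$$
The function $j$ is nonincreasing, and $j(v)\le1/v$. All estimates are uniform in $U$.

### 4.1 Stability of the Score

We need two properties of the score. The first follows the familiar route from concentration of a free energy to concentration of an overlap.

**Lemma 3.** $\displaystyle\int_1^{A+1}\mathbb E\left|\frac{\|\rho_{X_v}\|^2}{2N}-j(v)\right|dv=o(1)$.

*Proof.* Let $p_v$ be the density of $X_v$ and put $f_v=-\ln p_v(X_v)$. We first show that $\operatorname{Var}f_v=O(NB)$ for $v\ge1/2$.

The Gaussian Poincaré inequality bounds the contribution of $z$ by $vJ(X_v)\le2N$. Put $Z=\max_{w\in\mathcal V}|w^\dagger\rho_{X_v}|$. By (6), Jensen's inequality, and a Gaussian union bound, $\mathbb EZ^4=O(B^2)$. Resample user $\ell$, with new gain $h_\ell'$. By the Hessian bound in (6), $f_v$ increases by at most
$$\sqrt{2B}\,(|h_\ell|+|h_\ell'|)Z+2B(|h_\ell|+|h_\ell'|)^2.$$
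This has second moment $O(B^2(1+\mathbb E|h_\ell|^4))$. The Efron-Stein inequality gives the variance bound.

Now write $X_v=X_{v-\delta}+\sqrt\delta\,z'$ with $\delta=N^{-1/4}$, and put $\xi=f_v-f_{v-\delta}$. Then $\mathbb E[\xi\mid X_v]$ is the relative entropy of the posterior of $z'$ from the standard Gaussian. It is therefore at least $\frac12\|\mathbb E[z'\mid X_v]\|^2=\frac\delta2\|\rho_{X_v}\|^2$. On the other hand, $\mathbb E\xi\le\frac\delta2J(X_{v-\delta})$ by (7). Hence
$$\mathbb E\big(\|\rho_{X_v}\|^2-J(X_v)\big)_+\le J(X_{v-\delta})-J(X_v)+O(\sqrt{NB}/\delta).$$
The right side has integral $O(\delta N+\sqrt{NB}/\delta)=o(N)$. The variable in parentheses has mean zero, so the lemma follows. ∎

**Lemma 4.** *If $\Pi$ projects onto a complex subspace of codimension at most $\varepsilon N$, where $0<\varepsilon\le1$, then*
$$\int_1^{A+1}\frac{J(X_v)-J(\Pi X_v)}{2N}\,dv\le\varepsilon\ln(4A/\varepsilon).$$

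*Proof.* The right side increases with $\varepsilon$, so assume that the codimension equals $\varepsilon N$. By (7), the left side is $(D(A+1)-D(1))/N$, where $D(v)=H((\mathrm{Id}-\Pi)X_v\mid\Pi X_v)$. Conditioning on $U$ gives $D(1)\ge\varepsilon N\ln(2\pi e)$. Since $\mathbb E\|X_{A+1}\|^2\le7AN$, the maximum entropy bound gives $D(A+1)\le\varepsilon N\ln(2\pi e\cdot4A/\varepsilon)$. ∎

### 4.2 Attenuation by Erasure

Let $M=2^k$ and $1\le r\le k$. Choose a uniform $r$-dimensional subspace $\mathcal H\subset\mathbb F_2^k$ and a uniform $b\in\mathbb F_2^k$. The rank $r$ BSSC with this on-off pattern and these signs splits as
$$f=2^{-r/2}\sum_{x\in\mathcal H}(-1)^{b^{\mathsf T}x}e_x=2^{-r/2}e_0+\sqrt\beta\,\tilde f,\qquad\beta=1-2^{-r},$$
where $\tilde f$ is a unit vector. Averaging over $b$ and $\mathcal H$ gives $\mathbb E\tilde f\tilde f^\dagger=(\mathrm{Id}-e_0e_0^\dagger)/(M-1)$. So erasing one coordinate out of $M$ multiplies the energy by $\beta$, however large $M$ is, and what remains is isotropic.

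Take $t$ independent copies of $f$ and a uniform BC $c$ in $n=N/M^t$ dimensions. With an independent uniform Clifford matrix $G$, put
$$w=G(f_1\otimes\cdots\otimes f_t\otimes c),\qquad\Pi_t=(\mathrm{Id}-e_0e_0^\dagger)^{\otimes t}\otimes\mathrm{Id}_n .$$
Then $w$ is uniform on $\mathcal O$, the projection $\Pi_t$ erases at most $tN/M$ dimensions, and

$$\Pi_tG^\dagger w=\beta^{t/2}\,\tilde f_1\otimes\cdots\otimes\tilde f_t\otimes c.\tag{15}$$

This is an attenuated BC in an isometric copy of $\mathbb C^n$. If $t\le M/2$, the projection $P$ onto that copy satisfies

$$\mathbb EP=(M-1)^{-t}\,\Pi_t\preceq(2n/N)\,\mathrm{Id}.\tag{16}$$

**Theorem 1.** *Fix $A\ge1$ and $\eta\in(0,1)$. The following holds for all large $m$. Let $U$ be $A$-admissible, let $1\le v_0\le A$, and let $h\in\mathbb C$ satisfy $|h|\le A$. If $w$ is uniform on $\mathcal V$ and independent of $X_{v_0}$, and $y=X_{v_0}+\sqrt{2B}\,hw$, then*
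$$\Pr\Big[\imath(w;y)\ge B\min\{1,|h|^2j(v_0+\eta)\}-\eta B\Big]\ge1-\eta.$$
*Consequently $I(w;y)\ge B\min\{1,|h|^2j(v_0+\eta)\}-3\eta B$.*

*Proof.* After a global rotation we may assume $h\ge0$. Put $\theta=\eta/5$. Choose $r$ with $2^{-r}\le\theta$, and then $t_0$ with $\beta^{t_0}A^2\le1-\theta$. The constant $M\ge 2t_0$ will be chosen last. Put $\varepsilon=t_0/M$.

For $v\in[v_0,v_0+\eta]$, let $t\le t_0$ be the least nonnegative integer with $\beta^th^2j(v)\le1-\theta$. By minimality,
$$\beta^th^2j(v)\ge\min\{1,h^2j(v_0+\eta)\}-2\theta.$$

Suppose first that $w$ is uniform on $\mathcal O$, generated as above, and that the receiver knows $G,f_1,\dots,f_t$. It raises the noise variance from $v_0$ to $v$ and applies $\Pi_tG^\dagger$. By (15), it observes a BC of amplitude $R=\sqrt{2B}\,h\beta^{t/2}$ in the interference $X'=\Pi_tG^\dagger X_v$.

Apply Proposition 1 with constants $2A$, $M^{t_0}$, $\theta$ and with $\kappa=j(v)$. For each $G,f_1,\dots,f_{t_0}$, the union of the exceptional sets over $t\le t_0$ has measure $o(1)$. Outside it we obtain a $(\lambda_0,\,C\Delta+o(1))$-test for $c$, where
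$$\lambda_0=B\min\{1,h^2j(v_0+\eta)\}-3\theta B.$$
The constant $C=256A^2/\theta$ does not depend on $M$. For exceptional $v$ we use the test that always rejects.

We bound the average of $\Delta$. Put $\xi=G^\dagger\rho_{X_v}$, which is the score of $G^\dagger X_v$, and let
$$\delta(v)=\mathbb E_G\big[J(X_v)-J(\Pi_{t_0}G^\dagger X_v)\big]/(2N).$$
The projections $\Pi_t$ are nested, so (8) gives $\mathbb E\|\xi-\rho_{X'}\|^2\le2N\delta(v)$. Neither vector depends on $f_1,\dots,f_t$. By (16),
$$\mathbb E\|P(\xi-\rho_{X'})\|^2\le4n\,\delta(v),\qquad \mathbb E\|P\xi\|^2\le 4n,\qquad\mathbb E\|P\rho_{X'}\|^2\le4n.$$
Hence $\|P\rho_{X'}\|^2/(2n)$ and $\|P\xi\|^2/(2n)$ differ by at most $4\sqrt{\delta(v)}$ in $L^1$.

Moreover, $P-(n/N)\mathrm{Id}$ is a combination of at most $M^{2t}$ nonidentity Pauli matrices, with coefficients bounded by one. By (4), $\|P\xi\|^2/(2n)$ differs from $\|\rho_{X_v}\|^2/(2N)$ by $o(1)$ in $L^1$. Now average over $v\in[v_0,v_0+\eta]$ as well. Lemmas 3 and 4 give
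$$\mathbb E\Delta\le4\sqrt{\varepsilon\ln(4A/\varepsilon)/\eta}+o(1).$$
Choose $M$ so large that the average failure probability is at most $\eta/40$ for large $m$. Then fix a value of $v$ at which this bound holds on average over $G,f_1,\dots,f_t$.

To remove the side information, define $\tau(w,y)$ as the acceptance probability when $(G,f_1,\dots,f_t,c)$ is drawn from its conditional law given $w$. Averaging over $w\in\mathcal O$ restores the original product law, so $\tau$ is a $(\lambda_0,\eta/40)$-test on $\mathcal O$. Since $|\mathcal O|\le20|\mathcal V|$, its restriction to $\mathcal V$ is a $(\lambda_0-\ln20,\,\eta/2)$-test. The first assertion follows from (9). The second follows because the negative part of $\imath$ has mean at most one. ∎

**Remark 1.** The proof uses BSSCs even when only BCs are transmitted. The conclusion passes to BCs because they form a constant fraction of all BSSCs.

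## 5 Multi-User Transmission

We return to the model (1). Write $s_v$ for the signal with noise $\sqrt v\,z$, and put
$$F(K,v)=\min_{0\le\alpha\le1}\big[K(1-\alpha)+\ln(v+\nu(\alpha))\big].$$

### 5.1 Mutual Information

**Theorem 2.** *For BCs and for BSSCs, $H(s_v)/N\to\ln(2\pi e)+F(K,v)$ for every $v>0$, and*
$$\frac1N\,I(w_1,\dots,w_L;s)\to\min_\alpha\Psi(\alpha).$$
*For any other sequence of unit norm codebooks of the same sizes, the upper limit of the left side is at most $\min\Psi$.*

*Proof.* By rescaling it suffices to treat $v=1$. Write $\mathbf h$ and $\mathbf w$ for the tuples of gains and codewords. The gains are independent, so
$$I(\mathbf h;s)\le I(\mathbf h;s\mid\mathbf w)\le L\ln(1+B\,\mathbb E|h|^2)=o(N).$$
Hence both $H(s)-H(z)$ and $I(\mathbf w;s)$ equal $H(s\mid\mathbf h)-H(z)+o(N)$, where $H(z)=N\ln(2\pi e)$.

Fix the gains, put $\sigma_\ell=B|h_\ell|^2/N$, and define
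$$\Theta(\mathbf h)=\min_{D\subset\{1,\dots,L\}}\Big[\frac{|D|B}N+\ln\Big(1+\sum_{\ell\notin D}\sigma_\ell\Big)\Big].$$
The best set of a given size consists of the strongest users. By the law of large numbers $\Theta(\mathbf h)\to\min\Psi$ in probability. It also converges in mean, because it is bounded.

For any codebook, revealing the codewords in $D$ costs at most $|D|B$ nats. The maximum entropy bound for the remaining signal then gives $H(s\mid\mathbf h)-H(z)\le N\,\mathbb E\Theta(\mathbf h)$. This proves the upper bounds.

For the lower bound, first suppose that the fixed gains satisfy $|h_\ell|\le\bar h$. Let $H_\ell(v)$ be the entropy of the sum of the first $\ell$ users and $\sqrt v\,z$. Let $j_\ell(v)=H_\ell'(v)/N$ be its normalized Fisher information.

Choose $v_L$ uniformly in $[1,1+\sqrt\eta]$. Define a set $D$ and numbers $v_{L-1},\dots,v_0$ by the following rule.

- If $|h_\ell|^2j_{\ell-1}(v_\ell+\eta)\ge1$, put $\ell$ in $D$ and set $v_{\ell-1}=v_\ell$.
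- Otherwise set $v_{\ell-1}=v_\ell+\sigma_\ell$.

Theorem 1 applies at every step with $A=2+(K+1)(1+\bar h^4)$. It gives
$$H_\ell(v_\ell)\ge H_{\ell-1}(v_\ell)+B\min\{1,|h_\ell|^2j_{\ell-1}(v_\ell+\eta)\}-3\eta B.$$
By concavity, $H_{\ell-1}(v_\ell+\sigma_\ell)\le H_{\ell-1}(v_\ell)+B|h_\ell|^2j_{\ell-1}(v_\ell)$. In both cases of the rule we therefore have

$$H_\ell(v_\ell)\ge H_{\ell-1}(v_{\ell-1})+B\,1\{\ell\in D\}-3\eta B-B|h_\ell|^2\big(j_{\ell-1}(v_\ell)-j_{\ell-1}(v_\ell+\eta)\big).\tag{17}$$

Because $j_{\ell-1}$ is nonincreasing, the map $v_\ell\mapsto v_{\ell-1}$ moves a right half-line further right and fixes the rest. It is an injective piecewise translation. So every $v_\ell$ has density at most $\eta^{-1/2}$, and
$$\mathbb E\big[j_{\ell-1}(v_\ell)-j_{\ell-1}(v_\ell+\eta)\big]\le\eta^{-1/2}\int_1^{1+\eta}j_{\ell-1}\le\sqrt\eta.$$
Also $H_L(v_L)\le H_L(1)+N\sqrt\eta$ and $H_0(v_0)\ge H(z)+N\ln(1+\sum_{\ell\notin D}\sigma_\ell)$. Summing (17) and averaging over $v_L$ yields
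$$H_L(1)-H(z)\ge N\Theta(\mathbf h)-O(N\sqrt\eta),$$
where the constant depends only on $K$ and $\bar h$.

For general gains, delete the users with $|h_\ell|>\bar h$. This cannot increase the entropy, and it lowers $\Theta$ by at most $B/N$ per deleted user. Average over the gains, and let $m\to\infty$, $\eta\to0$, and $\bar h\to\infty$, in that order. ∎

### 5.2 Strong and Weak Users

From now on assume that $\Psi$ has a unique minimizer $\alpha_*$, and put $j_*=1/(1+\nu(\alpha_*))$.

**Remark 2.** Uniqueness is the generic case. The function $F(K,\cdot)$ is concave, so it is differentiable at all but countably many noise levels. At such a level all minimizers have the same $\nu(\alpha)$, and hence the same $\alpha$.

For $\alpha\ne\alpha_*$, concavity of the logarithm gives
$$0<\Psi(\alpha)-\Psi(\alpha_*)\le K\int_{\alpha_*}^\alpha(j_*Q-1).$$
As $Q$ is monotone, $j_*Q<1$ below $\alpha_*$ and $j_*Q>1$ above it. Call a user *strong* if $j_*|h_\ell|^2>1$ and *weak* if $j_*|h_\ell|^2<1$. These events have probabilities $1-\alpha_*$ and $\alpha_*$.

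Uniqueness also lets us differentiate under the minimum at $(K,1)$:

$$\partial_vF=j_*,\qquad \partial_KF=1-\alpha_*+j_*\int_0^{\alpha_*}Q=\mathbb E\min\{1,j_*|h|^2\}.\tag{18}$$

Derivatives of converging concave functions converge wherever the limit is differentiable. By Theorem 2 and (7),

$$\frac{J(s)}{2N}\to j_*,\qquad\lim_{\eta\downarrow0}\,\liminf_{m\to\infty}\frac{J(s_{1+\eta})}{2N}=j_*.\tag{19}$$

**Proposition 2.** *Let $\imath_1=\ln(|\mathcal V|\Pr[w_1\mid s,h_1])$. Then $\imath_1/B-\min\{1,j_*|h_1|^2\}\to0$ in $L^1$.*

*Proof.* The other $L-1$ users form admissible interference, and (19) holds for them too. By Theorem 1, the negative part of the difference tends to zero in probability. It does so in $L^1$ because $\Pr[\imath_1<-t]\le e^{-t}$.

It remains to bound the mean from above. The quantity $\mathbb E\imath_1$ is at most $I(h_1,w_1;s)$, which is the increase in $H(s)$ on adding the $L$th user. By data processing, these increases are nonincreasing in the number of users. Theorem 2 therefore gives, for $0<K'<K$,
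$$\limsup\frac{\mathbb E\imath_1}B\le\frac{F(K,1)-F(K',1)}{K-K'}.$$
Let $K'\uparrow K$ and use (18). ∎

So a strong user is typically determined up to $e^{o(B)}$ candidates. To identify it exactly we need one more fact.

**Lemma 5.** *The sum $x=\sqrt{2B}\sum_{\ell\text{ strong}}h_\ell w_\ell$ can be estimated from $s$ with mean squared error $o(N)$.*

*Proof.* Let $D$ be the set of strong users. The signal $s^\circ=s-x$ is of the form (1), with the strong gains set to zero. Its function $F$ is the minimum of $K(\alpha_*-\alpha)+\ln(v+\nu(\alpha))$ over $\alpha\le\alpha_*$. At $v=1$ the unique minimizer is $\alpha_*$.

Conditioning on $D$ changes entropies by at most $L\ln2=o(N)$. The argument for (19) thus shows that $\rho^\circ=\mathbb E[z\mid s^\circ,D]$ satisfies $\mathbb E\|\rho^\circ\|^2=2Nj_*+o(N)$.

Given $D$, the vector $x$ is independent of $(s^\circ,z)$. Hence $\rho_s=\mathbb E[\rho^\circ\mid s]$, and (19) gives $\mathbb E\|\rho^\circ-\rho_s\|^2=o(N)$.

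Finally, $\mathbb E\,\rho^\circ\cdot s^\circ=2N$, and $\mathbb E\|s^\circ\|^2=2N/j_*+o(N)$ by (3). Expanding the square gives $\mathbb E\|\rho^\circ-j_*s^\circ\|^2=o(N)$. So $s-\rho_s/j_*$ is the required estimate. ∎

### 5.3 Error Probability

A decoder maps $s$ to a list $\mathcal L$ of at most $L$ codewords. Let $P_e$ be the minimum over decoders of the per-user error $\frac1L\sum_\ell\Pr[w_\ell\notin\mathcal L]$.

**Theorem 3.** *If $\Psi$ has a unique minimizer $\alpha_*$, then $P_e\to\alpha_*$, both for BCs and for BSSCs.*

*Proof.* For any decoder and any $\delta>0$,
$$\Pr[w_1\in\mathcal L,\ \imath_1\le(1-\delta)B]\le Le^{-\delta B}\to0.$$
By Proposition 2, the probability that a user is both weak and listed tends to zero. Hence $\liminf P_e\ge\alpha_*$.

For the upper bound we first allow a little side information. Let $\xi_\ell=(h_\ell,w_\ell)$ for a strong user, and let $\xi_\ell$ be a blank otherwise. Let $g_\ell=h_\ell1\{\ell\text{ is strong}\}$. For any collection $Z$ of the variables $\xi_2,\dots,\xi_L$,
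$$I(\xi_1;Z\mid s)\le I(h_1;s,Z\mid w_1)+H(\xi_1\mid s,g_1)=o(B).$$
Indeed, the first term is at most $\ln(1+B\,\mathbb E|h|^2)$. The second is $\mathbb E[(B-\imath_1)1\{1\text{ is strong}\}]$, which is $o(B)$ by Proposition 2.

Fix $\varepsilon\in(0,1/2)$. By the chain rule and exchangeability, there is $k\le\varepsilon L$ such that

$$I(\xi_1;\xi_2\mid\mathcal G)=o(B/L),\qquad\mathcal G=(s,\xi_{L-k+1},\dots,\xi_L).\tag{20}$$

Put $L'=L-k$. The decoder draws $(\xi_1',\dots,\xi'_{L'})$ from the posterior law of $(\xi_1,\dots,\xi_{L'})$ given $\mathcal G$, and lists the codewords it drew. We show that, among the first $L'$ users, it misses $o(L)$ strong ones on average.

Fix $\bar h$, and put
$$u_\ell=g_\ell1\{|g_\ell|\le\bar h\}\,w_\ell,\qquad\omega=\mathbb E\|u_1\|^2,\qquad\delta=\mathbb E\big[|h|^21\{|h|>\bar h\}\big].$$
Define $u_\ell'$ from $\xi'_\ell$ in the same way. By Lemma 5 and (3), the sum $\sum_{\ell\le L'}u_\ell$ can be estimated from $\mathcal G$ with mean squared error at most $L'(\delta+o(1))$. Its second moment is at least $L'\omega$. Therefore

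$$\mathbb E\sum_{\ell,\ell'\le L'}u_\ell\cdot u'_{\ell'}=\mathbb E\Big\|\mathbb E\Big[\sum_{\ell\le L'}u_\ell\Bigm|\mathcal G\Big]\Big\|^2\ge L'(\omega-\delta-o(1)).\tag{21}$$

We claim that non-neighbors contribute $o(L)$ to the left side. Each pair $(\xi_\ell,\xi'_{\ell'})$ is distributed as $(\xi_1,\xi_2)$ under the law $\mathbb Q$ that makes them independent given $\mathcal G$. Let $f$ equal $u_1\cdot u_2$ when the two codewords are not neighbors, and zero otherwise. By (3) and (5),
$$\|f\|_\infty=O(\sqrt\mu),\qquad\mathbb E_{\mathbb P}f^2=O(1/N),\qquad\mathbb E_{\mathbb P}f=O(1/N).$$
Lemma 2 and (20) give
$$\mathbb E_{\mathbb Q}f=O(1/N)+o\big(\sqrt\mu\,B/L\big)+o\big(\sqrt{B/(LN)}\big)=o(1/L),$$
since $B/N\sim K/L$. Summing over the pairs proves the claim.

Each of the two tuples is i.i.d. on its own. By (5), except with probability $e^{-B/2}$, no two codewords in the same tuple have a common neighbor. The neighbor relation between the tuples is then a partial matching. Let $\hat u_\ell$ be the vector $u'_{\ell'}$ matched to $\ell$. Set it to zero if there is none, or on the exceptional event. From (21) and the claim,
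$$\mathbb E\sum_{\ell\le L'}\|u_\ell-\hat u_\ell\|^2\le2L'\omega-2L'(\omega-\delta-o(1))=L'(2\delta+o(1)).$$

Suppose a strong user with $|h_\ell|\le\bar h$ is missed. Distinct codewords have squared overlap at most $1/2$, so $\|u_\ell-\hat u_\ell\|^2\ge|h_\ell|^2/2\ge1/2$. The expected fraction of users that are strong and missed is thus at most $4\delta+\Pr[|h|>\bar h]+o(1)$. The decoder does not depend on $\bar h$, so this fraction tends to zero.

It remains to remove the side information. By Remark 2, choose $K'>K$ and $v'>1$, close to $K$ and $1$, such that the minimizer $\alpha'$ in $F(K',v')$ is unique. The receiver raises the noise variance to $v'$. It also adds simulated users until there are $\lfloor K'N/B\rfloor$ in total.

After rescaling, the argument above applies to this larger system. With $\varepsilon=(K'-K)/(2K')$, the side information concerns only simulated users, which the receiver knows. Cutting the list to length $L$ adds at most $(K'-K)/K+o(1)$ to the error, since the transmitted codewords are distinct with probability $1-o(1)$. Thus
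$$\limsup P_e\le\alpha'+(K'-K)/K.$$
By compactness and uniqueness, $\alpha'\to\alpha_*$ as $(K',v')\to(K,1)$. ∎

**Corollary 1.** *Suppose $|h|$ is a positive constant. For BCs and BSSCs,*
$$P_e\to0\ \text{ if }K<\ln(1+\mathrm{SNR}),\qquad P_e\to1\ \text{ if }K>\ln(1+\mathrm{SNR}).$$
*In the second case, no unit norm codebook of the same size has vanishing error.*

*Proof.* The function $\Psi(\alpha)=K(1-\alpha)+\ln(1+\alpha\,\mathrm{SNR})$ is strictly concave. Its minimum is at an endpoint, and Theorem 3 applies.

If some codebook has vanishing error, Fano's inequality gives $H(\mathbf w\mid s)\le L(\ln(2L)+P_eB)=o(N)$. The upper bound in Theorem 2 then forces $K\le\Psi(1)=\ln(1+\mathrm{SNR})$. ∎

Equivalently, at $S$ bits per channel use, chirps are reliable whenever $E_b/N_0$ exceeds the Shannon limit $(2^S-1)/S$.

**Example 1.** For Rayleigh fading with $\mathbb E|h|^2=\gamma$, substitute $\alpha=1-e^{-\theta}$ in (2). The error tends to $1-e^{-\theta_*}$, where $\theta_*$ minimizes
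$$Ke^{-\theta}+\ln\big(1+K\gamma(1-(1+\theta)e^{-\theta})\big),$$
whenever this minimizer is unique. The users that are recovered are those with $|h_\ell|^2>\gamma\theta_*$.

**Remark 3.** For equal powers, the usual criterion for treating interference as Gaussian noise is $K<\mathrm{SNR}/(1+\mathrm{SNR})$. It never allows more than $\log_2e\approx1.44$ bits per channel use. Corollary 1 covers every spectral efficiency. This is possible because Theorem 1 measures interference by its Fisher information rather than by its power.

## 6 Conclusions and Future Research

BCs and BSSCs achieve the sum capacity of the unsourced Gaussian channel, and under fading their optimal error is given by the scalar problem (2). The two codebooks have the same limits. Under optimal decoding and in this regime, the advantage of BSSCs seen in the simulations of [6] therefore vanishes. The poor scaling of existing chirp receivers is not an information-theoretic limitation of the codebook.

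Three questions remain open. Our decoder samples from the joint posterior and is not efficient, and we do not know how closely an efficient decoder can approach these limits. We also do not know whether the probability of missing even one user vanishes at the threshold of Corollary 1. Finally, our estimates keep the SNR fixed. If it grows polynomially in $N$, the lattice containing the sums of chirps may impose a different limit.
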